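\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}

\title{Bayesian Contextual Optimization without Residual Terms:\\ Minimax Rates against the Measure-Level Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
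Bayesian contextual optimization prescribes decisions by optimizing against a mixture of predictive models. Xie, Abdin, and Fang (2026) bound its excess risk over the best mixture by $O(n^{-1/2})$ plus a misspecification term and an aggregation gap. Neither residual need vanish, and we show that their policy can be inconsistent.
We propose an update that scores a belief by the mean and variance of its decision cost over random scenario sets.
We prove three results. (i) For every problem with bounded costs, the excess risk is at most a constant times $\min_M\{\omega(M)+1/M+MK/n\}$. Here $K\geq1$ bounds the divergence of the best mixture from the prior, and $\omega(M)$ is the average change in cost when that mixture is replaced by at most $M$ scenarios. (ii) This rate is minimax optimal up to a universal constant for every admissible profile $\omega$, and one tuning-free posterior attains it for all profiles. (iii) For finitely many decisions, we determine the minimax rate under every combination of margin and Bernstein exponents. These rates can be arbitrarily close to $n^{-1}$.
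The main tool is a PAC-Bayes inequality obtained by chaining over the number of scenarios, in which all scales share one divergence term.
\end{abstract}

\noindent\textbf{Keywords:} Contextual Stochastic Optimization; Decision-Focused Learning; Gibbs Posterior; PAC-Bayes; Minimax Rates

\section{Introduction}\label{sec:1}
In contextual stochastic optimization, a decision-maker observes a context and acts before an uncertain outcome is revealed \citep{BK}. Decision-focused methods fit a predictive model by the cost of the decisions it induces \citep{EG}. Bayesian contextual optimization (BCO), due to \citet{XAF}, replaces the fitted model by a probability measure $\rho$ on parameters and optimizes against the resulting mixture. A mixture can outperform every single model, so the natural benchmark is the smallest decision risk $\cR^\star$ over all measures.

Theorem~2 of \citet{XAF} compares the Gibbs posterior $\rho_n$ with this benchmark. For bounded costs that are Lipschitz in the outcome, and an optimal measure $\rho^\star$ at finite divergence from the prior, it gives
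\begin{equation}\label{eq:source}
\cR(\rho_n)-\cR^\star\leq \mathcal E(\rho_n)+\Gamma^\star+O(n^{-1/2})
\end{equation}
with high probability. The term $\mathcal E(\rho_n)$ is proportional to the mean Wasserstein distance between the predicted and true conditional laws. It persists under misspecification. The term $\Gamma^\star$ is the mean excess risk of one model drawn from $\rho^\star$, so it is positive whenever aggregation helps. Thus \eqref{eq:source} leaves open whether $\cR^\star$ can be reached, and at what rate.

We answer both questions. The answer depends on how quickly the cost of the oracle's decision is reproduced by a sample average approximation (SAA) with scenarios drawn from $\rho^\star$. Our results are the following.
\begin{itemize}
\item We prove an oracle inequality for a variance-penalized belief update, assuming only bounded costs and i.i.d.\ data (Theorem~\ref{thm:1}). The term $\mathcal E$ is absent. The term $\Gamma^\star$ is replaced by the SAA instability of the comparator, averaged over the data. No stability is required of any other measure, and the policy map may be discontinuous. The method has to change, because the original policy can have constant excess risk at every temperature (Example~\ref{ex:1}).
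\item We construct a tuning-free Gibbs posterior on scenario sets whose risk concentrates, with exponential tails, within the optimal rate of $\cR^\star$ (Theorem~\ref{thm:2}).
\item We determine the minimax excess risk for every admissible instability profile (Theorem~\ref{thm:3}). On these classes, the rate $n^{-1/2}$ is attainable if and only if the cumulative instability is bounded.
\item For nonsmooth problems we obtain the exact rates under margin and Bernstein conditions, including rates faster than $n^{-1/2}$. We also treat smooth problems (Corollaries~\ref{cor:1} and~\ref{cor:2}, Proposition~\ref{prop:1}).
\end{itemize}

\subsection{Related Literature}
Three bodies of work bear on these results: posteriors that compete with mixtures, margin analysis of ensembles, and information-theoretic chaining.

\citet{Mas} and \citet{MAD} score a posterior by its predictive distribution, using several posterior draws. \citet{PrO} obtain an excess risk of order $n^{-1/2}\log n$ against the best mixture, and \citet{JKPW} study the log loss further. These results concern scores that are convex in the mixture. Decision costs are generally neither convex nor continuous in it, and Theorem~\ref{thm:3} shows that their rates can be arbitrarily slow. Penalizing a mixture by the variance of its components is also the idea of $Q$-aggregation for strongly convex losses \citep{LR}.

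Approximating a vote by a random subvote goes back to \citet{SFBL}, and \citet{LSM} give a PAC-Bayes version. For finite base classes, \citet{LS} prove the tight generalization bound at a single margin. If the best vote has constant error and margin exponent $\beta$, optimizing that bound gives the excess-risk exponent $\beta/(2\beta+2)$. We obtain $\min\{\beta/(\beta+2),1/2\}$ without a noise condition, for arbitrary finite decision sets. The exponent $\beta/(\beta+2)$ and the role of inverse squared margins are familiar from the regime of vanishing training error \citep{KP,WM}. \citet{ZA} learn voting weights for a fixed number of models, and \citet{HKM} prove fast rates for contextual linear optimization with well-specified models. Our bounds depend on the model class only through a divergence from the prior.

Chaining was combined with PAC-Bayes by \citet{AB} and with mutual information by \citet{AAV}. Chains of Gaussian channels appear in \citet{ZTL}, and \citet{Zad} relates Gaussian widths to estimation error through the identity of \citet{GSV}. We use these ideas, together with offset symmetrization as in \citet{LRS}. Our addition is to run the Gaussian chain alongside a growing sample of scenarios. The information terms then telescope, in the spirit of the converse for degraded broadcast channels \citep{Gal}.

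Section~\ref{sec:2} fixes notation, Section~\ref{sec:3} defines the method, and Section~\ref{sec:4} states the guarantees. Section~\ref{sec:5} discusses their limits. Proofs are in the e-companion.

\section{Preliminaries}\label{sec:2}

\subsection{Contextual Stochastic Optimization}
A context and an outcome $S=(X,Y)$ have an unknown law $\P$ on $\mathcal X\times\mathcal Y$. A decision $z\in\mathcal Z$ costs $c(z;Y)$. We write $\P f=\E f(S)$, and $\P_nf$ for the average of $f$ over the data $S_1,\dots,S_n$.

Each $\theta$ in a Borel set $\Theta\subseteq\R^d$ predicts a law for $Y$ given $x$, possibly a point mass at $f_\theta(x)$. Let $c_\theta(z;x)$ be the expected cost of $z$ under that law. We fix a prior $\rho_0\in\mathcal P(\Theta)$ and put $H(\rho)=\KL{\rho}{\rho_0}$. A \emph{problem} consists of these spaces, the cost, the model class, and the prior. All of them are known to the learner.

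\subsection{Bayesian Policies and the Measure-Level Oracle}
Following \citet{XAF}, the Bayesian contextual policy (BCP) of $\rho\in\mathcal P(\Theta)$ is
\begin{equation}\label{eq:bcp}
\pi_\rho(x)\in\argmin_{z\in\mathcal Z}\int c_\theta(z;x)\,\rho(\mathrm d\theta).
\end{equation}
We assume that minimizers exist and are selected by a fixed measurable rule. Define
\[
\ell_\rho(x,y)=c(\pi_\rho(x);y),\qquad \cR(\rho)=\P\ell_\rho,\qquad \cR^\star=\inf_{\rho\in\mathcal P(\Theta)}\cR(\rho).
\]
An \emph{oracle measure} $\rho^\star$ is one that attains $\cR^\star$. The Gibbs posterior in \eqref{eq:source} is $\rho_n(\mathrm d\theta)\propto\exp(-\lambda n\P_n\ell_{\delta_\theta})\rho_0(\mathrm d\theta)$. It scores models one at a time, and so it can miss a good mixture.

\begin{example}\label{ex:1}
Let $\Theta=\mathcal X=\{1,2,3\}$, $\mathcal Y=\mathcal Z=\{-1,1\}$, and $c(z;y)=(1-zy)/2$. Put $f_\theta(x)=-1$ if $\theta=x$ and $f_\theta(x)=1$ otherwise. Let $Y\equiv1$, $\P_X=(1/5,2/5,2/5)$, and $\rho_0=(3/5,1/5,1/5)$. The uniform measure has risk $0$, and the hypotheses of \eqref{eq:source} hold.

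Here $\P_n\ell_{\delta_\theta}$ is the observed frequency of context $\theta$. By Hoeffding's inequality, context $1$ is the rarest with probability at least $1-2e^{-n/50}$. On that event, $\rho_n(\{1\})\geq3/5$ for every $\lambda>0$. Hence $\pi_{\rho_n}(1)=-1$ and $\cR(\rho_n)-\cR^\star\geq1/5$.
\end{example}

\section{Scenario-Based Bayesian Optimization Framework}\label{sec:3}

\subsection{Random Scenario Policy}
In practice, \eqref{eq:bcp} is solved by SAA. We make this step part of the policy and randomize the number of scenarios. Throughout, $M\in\{1,2,4,\dots\}$ is a power of two and $b\geq1$ is an integer batch size. Batches are needed only in Corollary~\ref{cor:1}. Let $\rho^{(m)}$ denote the empirical measure of $m$ independent draws from $\rho$.

\begin{definition}[Random Scenario Policy]
Draw $m$ uniformly from $\{1,\dots,M\}$ and set $\nu=\rho^{(bm)}$. Let $Q_{b,M}(\rho)$ be the law of $\nu$. The random scenario policy is the BCP $\pi_\nu$. For a fixed observation $s$, put
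\[
a_\rho(s)=\E_\nu\,\ell_\nu(s),\qquad v_\rho(s)=\Var_\nu\,\ell_\nu(s).
\]
The risk of the policy is $\cR_{b,M}(\rho)=\P a_\rho=\E_\nu\cR(\nu)$.
\end{definition}

\begin{definition}[Scenario Instability]
For $\rho\in\mathcal P(\Theta)$, let
\[
d_m(\rho)=\E\,\P\,|\ell_{\rho^{(m)}}-\ell_\rho|,\qquad \omega_{b,M}(\rho)=\frac1M\sum_{m=1}^M d_{bm}(\rho).
\]
\end{definition}

For costs in $[0,1]$, these definitions give
\begin{equation}\label{eq:omega}
|\cR_{b,M}(\rho)-\cR(\rho)|\leq\omega_{b,M}(\rho),\qquad
\P v_\rho\leq\P\,\E_\nu(\ell_\nu-\ell_\rho)^2\leq\omega_{b,M}(\rho).
\end{equation}

\subsection{Variance-Penalized Belief Updating}
Fix $0<\lambda\leq1/(48M)$. Our posterior $\hat\rho$ is any measurable choice that minimizes
\begin{equation}\label{eq:update}
\mathcal J(\rho)=\P_n\big[a_\rho+48\lambda M\,v_\rho\big]+\frac{6b\,H(\rho)}{\lambda n}
\end{equation}
over $\mathcal P(\Theta)$ to within $1/n$. The variance is taken over scenario sets, with the observation held fixed. It penalizes beliefs whose good training costs appear only when many scenarios are drawn.

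\subsection{Connections with PAC-Bayes Learning}
For $b=M=1$, the policy is the Thompson policy, and \eqref{eq:update} is the variational form of a Gibbs posterior with a second-order correction. For $b=1$ and large $M$, one could apply the usual PAC-Bayes bound \citep{Alq} on $\Theta^M$. Its deviation term has order $\sqrt{MH(\rho)/n}$, so it gives $n^{-1/2}$ only if $M$ stays bounded, and an aggregation gap then remains. Theorem~\ref{thm:1} replaces the factor $M$ under the square root by $1+M\P v_\rho$, which can stay bounded as $M$ grows.

\section{Theoretical Analysis}\label{sec:4}

\subsection{Out-of-Sample Guarantees}\label{sec:41}

\begin{assumption}[I.I.D. Bounded Loss]\label{A1}
The observations are independent with law $\P$, and $c$ takes values in $[0,1]$.
\end{assumption}

\begin{assumption}[Bernstein Condition]\label{A2}
An oracle measure $\rho^\star$ with $H(\rho^\star)<\infty$ exists. For some $\kappa\in[0,1]$ and $B\geq1$, every finitely supported $\nu$ satisfies
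\[
\P(\ell_\nu-\ell_{\rho^\star})^2\leq B\,(\cR(\nu)-\cR^\star)^\kappa .
\]
\end{assumption}

With the convention $0^0=1$, the last inequality always holds for $(\kappa,B)=(0,1)$. In that case both assumptions are among those of \eqref{eq:source}. Define
\[
\xi_M=\sup\{u\in[0,1]:Mu<Bu^\kappa\},\qquad \sup\emptyset=0 .
\]
Thus $\xi_M=1/M$ when $(\kappa,B)=(0,1)$, and $\xi_M=0$ when $\kappa=1$ and $M\geq B$.

\begin{theorem}[Oracle Inequality]\label{thm:1}
Suppose Assumption~\ref{A1} holds. Let $\hat\rho$ be given by \eqref{eq:update}, and let $\eta\in(0,1)$.

\textup{(i)} For every fixed $\rho$ with $H(\rho)<\infty$, with probability at least $1-3\eta$,
\[
\cR_{b,M}(\hat\rho)\leq\cR_{b,M}(\rho)+\lambda\big(7+48M\,\P v_\rho\big)+\frac{6bH(\rho)+4\log(e/\eta)}{\lambda n}.
\]

\textup{(ii)} If Assumption~\ref{A2} also holds and $\lambda=1/(48M)$, then with probability at least $1-3\eta$,
\[
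\cR_{b,M}(\hat\rho)-\cR^\star\leq C\left(\omega_{b,M}(\rho^\star)+\xi_M+\frac{M\big(bH(\rho^\star)+\log(e/\eta)\big)}{n}\right),
\]
where $C$ is a universal constant.
\end{theorem}
\begin{proof}See Section~\ref{ec:41}.\end{proof}

Taking $b=M=1$ and $\rho=\rho^\star$ in part (i) gives the familiar bound $\Gamma^\star+O(n^{-1/2})$ for posterior sampling. The gain comes from letting $M$ grow. If $\sum_m d_m(\rho^\star)<\infty$, then part (ii) with $b=1$ and $M\asymp\sqrt n$ gives
\[
\cR_{1,M}(\hat\rho)-\cR^\star=O(n^{-1/2}),
\]
with no residual and no logarithmic factor. This applies to Example~\ref{ex:1}, where the uniform measure has $d_m\leq e^{-m/18}$.

\begin{remark}[Consistency]
Suppose that $\mathcal Z$ is compact, that $c$ is continuous in $z$, and that \eqref{eq:bcp} has a unique solution under $\rho^\star$ for $\P_X$-almost every $x$. The uniform law of large numbers gives $\pi_{(\rho^\star)^{(m)}}(x)\to\pi_{\rho^\star}(x)$ almost surely. Dominated convergence then gives $d_m(\rho^\star)\to0$. Hence the bound in part (ii) vanishes whenever $b=1$, $M\to\infty$, and $M/n\to0$, however misspecified the model is.
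\end{remark}

We now treat the two kinds of problem distinguished by \citet{XAF}. The first includes finite decision sets, and linear programs over a polytope with an uncertain objective and vertex solutions.

\begin{condition}[Nonsmooth Finite Problems]\label{cond:1}
All BCPs take values in a finite set $\mathcal V$ with $|\mathcal V|\geq2$. The oracle's decision gap
\[
\Delta(x)=\min_{z\in\mathcal V\setminus\{\pi_{\rho^\star}(x)\}}\int\big[c_\theta(z;x)-c_\theta(\pi_{\rho^\star}(x);x)\big]\rho^\star(\mathrm d\theta)
\]
satisfies $\P_X(\Delta(X)\leq u)\leq C_\Delta u^\beta$ for all $u>0$, where $\beta>0$.
\end{condition}

This is the measure-level analogue of their nondegeneracy condition. It involves the oracle's predicted costs, which need not resemble the true conditional costs. For $0<\delta\leq1$, put
\[
r_{\beta,\kappa}(\delta)=
\begin{cases}
\delta^{\beta/(\beta+2)}, & \beta<2,\\
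\sqrt{\delta\log(e/\delta)}, & \beta=2,\ \kappa<1,\\
\delta^{\beta/(2\beta-\kappa(\beta-2))}, & \beta>2,\ \text{or }\beta=2\text{ and }\kappa=1.
\end{cases}
\]

\begin{corollary}[Excess Risk of Nonsmooth Pipelines]\label{cor:1}
Suppose Assumptions~\ref{A1}--\ref{A2} and Condition~\ref{cond:1} hold. Let $K\geq\max\{1,H(\rho^\star)\}$ and $\delta=K\log(e|\mathcal V|)/n\leq1$. For suitable $b$ and $M$, and $\lambda=1/(48M)$,
\[
\E\,\cR_{b,M}(\hat\rho)-\cR^\star\leq C\,r_{\beta,\kappa}(\delta),
\]
where $C$ depends only on $\beta,\kappa,B,C_\Delta$.
\end{corollary}
\begin{proof}See Section~\ref{ec:41}.\end{proof}

For comparison, the usual PAC-Bayes bound on $\Theta^T$ gives $T^{-\beta/2}+(TK/n)^{1/(2-\kappa)}$ for fixed $\mathcal V$. Its best exponent is $\beta/(\beta(2-\kappa)+2)$. The exponent in Corollary~\ref{cor:1} is strictly larger for every $\beta>0$ and every $\kappa<1$. The two agree at $\kappa=1$.

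In the second kind of problem, stability is known in advance. The variance penalty and the random scenario policy are then unnecessary.

\begin{condition}[Smooth Problems]\label{cond:2}
A known set $\mathcal C\subseteq\mathcal P(\Theta)$ contains an oracle measure $\rho^\star$. For some $A<\infty$,
\[
\E\big(\ell_{\rho^{(m)}}(s)-\ell_\rho(s)\big)^2\leq A^2/m\qquad\text{for all }\rho\in\mathcal C,\ m\geq1,\text{ and }s.
\]
\end{condition}

\begin{remark}
Suppose $c(\cdot;y)$ is $\mu$-strongly convex and $L_z$-Lipschitz on a closed convex set, as in a mean-variance portfolio. We use the stability argument of \citet{SSSS}. Replacing one scenario moves the SAA solution by at most $2L_z/(\mu m)$, so its expected suboptimality in \eqref{eq:bcp} is at most $2L_z^2/(\mu m)$. By strong convexity, the inequality in Condition~\ref{cond:2} holds on $\mathcal C=\mathcal P(\Theta)$ with $A=2L_z^2/\mu$.

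Next consider a newsvendor with point predictors and unit overage and underage costs summing to one. Let $\mathcal C$ consist of the measures whose predictive law, at each $x$, is supported on an interval and has density at least $\mu$ there. By Hoeffding's inequality, the sample quantile errs by more than $u$ with probability at most $2e^{-2m\mu^2u^2}$. Integrating gives $A=1/\mu$.
\end{remark}

\begin{corollary}[Excess Risk of Smooth Pipelines]\label{cor:2}
Suppose Assumption~\ref{A1} and Condition~\ref{cond:2} hold, and $\max\{1,H(\rho^\star)\}\leq K\leq n$. Let $\tilde\rho$ be a measurable choice minimizing $\P_n\ell_\rho+5H(\rho)/(\lambda n)$ over $\mathcal C$ to within $1/n$. For suitable $\lambda$ and a universal constant $C$,
\[
\E\,\cR(\tilde\rho)-\cR^\star\leq C(1+A)\sqrt{\frac{K\log(en/K)}{n}}.
\]
\end{corollary}
\begin{proof}See Section~\ref{ec:41}.\end{proof}

\subsection{Posterior Concentration}\label{sec:42}
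Theorem~1 of \citet{XAF} shows concentration near the best single parameter. We obtain a counterpart for the best measure, which also removes the need to choose $M$. Let $\hat\rho_M$ solve \eqref{eq:update} with $b=1$ and $\lambda=1/(48M)$. Let $\P_n'$ be the empirical measure of a second, independent sample of size $n$. For $\lambda'\geq n^{-1/2}$, define laws on scenario sets by
\begin{equation}\label{eq:second}
\Pi_0=\sum_M w_M\,Q_{1,M}(\hat\rho_M),\qquad
\Pi_n(\mathrm d\nu)\propto\exp(-\lambda' n\,\P_n'\ell_\nu)\,\Pi_0(\mathrm d\nu).
\end{equation}
The weights $w_M\propto\min\{M/\sqrt n,\sqrt n/M\}$ sum to one over the powers of two.

\begin{theorem}[Posterior Concentration]\label{thm:2}
Suppose Assumption~\ref{A1} holds. Fix $\rho$ with $H(\rho)<\infty$ and $\eta\in(0,1)$, and put
\[
\varepsilon_n(\rho,\eta)=\min_M\left\{\omega_{1,M}(\rho)+\frac1M+\frac{M\big(H(\rho)+\log(e/\eta)\big)}{n}\right\}.
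\]
There is a universal constant $C$ such that, with probability at least $1-5\eta$, for all $u>0$,
\[
\Pi_n\Big\{\nu:\ \cR(\nu)\geq\cR(\rho)+C\varepsilon_n(\rho,\eta)+\frac{\lambda'}4+u\Big\}\leq\eta^{-2}e^{-\lambda'nu}.
\]
\end{theorem}
\begin{proof}See Section~\ref{ec:42}.\end{proof}

One draw $\hat\nu\sim\Pi_n$ is a finitely supported measure on $\Theta$. After this draw, $\pi_{\hat\nu}$ is an ordinary deterministic BCP.

\subsection{Minimax Optimality}\label{sec:43}
Call $\omega:\{1,2,4,\dots\}\to(0,1]$ an \emph{admissible profile} if $\omega(1)=1$, $\omega$ is nonincreasing, and $M\omega(M)$ is nondecreasing. The last property reflects the fact that $M\omega_{1,M}(\rho)$ is a partial sum of nonnegative terms. For a given problem, let $\mathfrak P(\omega,K)$ be the set of laws $\P$ having an oracle measure with $H(\rho^\star)\leq K$ and $\omega_{1,M}(\rho^\star)\leq\omega(M)$ for all $M$. Put
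\[
\varepsilon_n^\star=\min_M\Big\{\omega(M)+\frac{MK}{n}\Big\}.
\]

\begin{theorem}[Minimax Excess Risk]\label{thm:3}
Let $\omega$ be admissible and $1\leq K\leq n$.

\textup{(i)} For every problem with costs in $[0,1]$ and every $\P\in\mathfrak P(\omega,K)$, a draw $\hat\nu\sim\Pi_n$ with $\lambda'=n^{-1/2}$ satisfies $\E\,\cR(\hat\nu)-\cR^\star\leq C\varepsilon_n^\star$. The constant is universal, and the procedure uses neither $\omega$ nor $K$.

\textup{(ii)} There is a problem with two decisions and a bilinear cost in $[0,1]$ on which every learner using $n$ observations has expected excess risk at least $\varepsilon_n^\star/160$ for some $\P\in\mathfrak P(\omega,K)$. The learner may be randomized and may output any policy.
\end{theorem}
\begin{proof}See Section~\ref{ec:43}.\end{proof}

Since $\varepsilon_{2n}^\star\geq\varepsilon_n^\star/2$, the second sample in part (i) affects only the constant.

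For fixed $K$, we have $\varepsilon_n^\star=O(n^{-1/2})$ if and only if $M\omega(M)$ is bounded. For sufficiency, take $M\asymp\sqrt n$. For necessity, suppose $\varepsilon_n^\star\leq Cn^{-1/2}$. The minimizers $M_n$ then satisfy $M_n\omega(M_n)\leq C^2/K$ and $M_n\geq1/\omega(M_n)\to\infty$, and $M\omega(M)$ is monotone.

\begin{proposition}[Sharpness of the Corollaries]\label{prop:1}
Let $1\leq K\leq n$. In each case below there is a problem, and a finite family of laws with $H(\rho^\star)\leq K$, on which every learner has worst-case expected excess risk at least the stated quantity.

\textup{(i)} The laws satisfy Assumption~\ref{A2} with exponent $\kappa$ and $B=3$, and Condition~\ref{cond:1} with exponent $\beta$, $C_\Delta=1$, and $|\mathcal V|=2$. The bound is $c\,r_{\beta,\kappa}(K/n)$, where $c>0$ depends only on $\kappa$.

\textup{(ii)} The laws satisfy Condition~\ref{cond:2} with a common $\mathcal C$ and $A=10$. The bound is $c\sqrt{K\log(en/K)/n}$, where $c>0$ is universal.
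\end{proposition}
\begin{proof}See Section~\ref{ec:43}.\end{proof}

\section{Concluding Remarks}\label{sec:5}
The measure-level oracle of BCO can be reached under arbitrary misspecification once beliefs are scored through the scenario sets they generate. The minimax rate is determined by the oracle's divergence from the prior and by its scenario instability.

These guarantees are statistical. The objective \eqref{eq:update} is generally nonconvex, and we do not claim that it can be minimized in polynomial time. The rates faster than $n^{-1/2}$ use values of $b$ and $M$ that depend on the exponents. The logarithm in Corollary~\ref{cor:2} is necessary under Condition~\ref{cond:2}, but we have not shown it to be necessary for strongly convex costs or for the newsvendor.

\clearpage
\appendix
\renewcommand{\thesection}{EC.\arabic{section}}
\renewcommand{\thelemma}{EC.\arabic{lemma}}
\numberwithin{equation}{section}
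\begin{center}\Large\bfseries E-Companion\end{center}

\section{Omitted Proofs}

\subsection{Supplementary Results}

\subsubsection{Change of Measure and Gaussian Channels}
We write $I$ for mutual information and $\|\cdot\|$ for the Euclidean norm.

\begin{lemma}[Standard Identities]\label{lem:std}
\textup{(a) (Donsker--Varadhan; see \citealp{Alq}.)} For a probability measure $Q_0$ and a bounded measurable $g$,
\[
\log\E_{Q_0}e^g=\sup_Q\{\E_Qg-\KL{Q}{Q_0}\}.
\]

\textup{(b) \citep{GSV}} Let $\Phi$ be a bounded random vector and $\zeta$ an independent standard Gaussian vector. Put $r(s)=\E\|\Phi-\E[\Phi\mid\sqrt s\,\Phi+\zeta]\|^2$. Then $r$ is nonincreasing and
\[
I(\Phi;\sqrt s\,\Phi+\zeta)=\frac12\int_0^sr(s')\,\mathrm ds'\geq\frac s2\,r(s).
\]
\end{lemma}

\subsubsection{Supplementary Lemmas}

\begin{lemma}[Chaining over Sample Sizes]\label{lem:chain}
Let $(\mathcal T,\mu_0)$ be a standard Borel probability space and $M=2^J$. Let $\phi_m:\mathcal T^m\to\R^n$ for $1\leq m\leq M$, and $\psi:\mathcal T^{2M}\to\R^n$, be bounded and measurable. For $\mu$ with $\KL{\mu}{\mu_0}<\infty$, let $\E_\mu$ denote expectation over independent arguments with law $\mu$. Put $\Phi(\mu)=\E_\mu\psi$ and
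\[
W(\mu)=\|\Phi(\mu)\|^2+\sum_{m=1}^M\E_\mu\|\phi_m-\Phi(\mu)\|^2+M\,\E_\mu\|\psi-\Phi(\mu)\|^2 .
\]
If $\sigma$ has the uniform law $Q_0$ on $\{-1,1\}^n$, then for every $\lambda>0$,
\[
\E\exp\left(\frac\lambda2\sup_\mu\Big\{\langle\sigma,\Phi(\mu)\rangle-4\lambda W(\mu)-\frac5\lambda\KL{\mu}{\mu_0}\Big\}\right)\leq1 .
\]
\end{lemma}

\begin{proof}
Since $\sigma$ takes finitely many values, it suffices to replace the supremum by an arbitrary selection $\sigma\mapsto\mu_\sigma$. Now let $\sigma$ have an arbitrary law $Q$, and put
\[
D=\KL{Q}{Q_0},\qquad K=\E\,\KL{\mu_\sigma}{\mu_0},\qquad\Phi=\Phi(\mu_\sigma).
\]
By Lemma~\ref{lem:std}(a), it suffices to prove
\begin{equation}\label{ec:goal}
\E\langle\sigma,\Phi\rangle\leq4\lambda\,\E W(\mu_\sigma)+\frac{5K+2D}{\lambda}.
\end{equation}

Given $\sigma$, draw $t_1,\dots,t_{2M}$ independently from $\mu_\sigma$, and write $t^m=(t_1,\dots,t_m)$. Evaluate $\phi_m$ at $t^m$ and $\psi$ at $t^{2M}$. Put $u_k=\lambda2^k$. For $0\leq k\leq J$, let $U_k=u_k\Phi+\zeta_k$, where the $\zeta_k$ are standard Gaussian vectors, independent of each other and of $(\sigma,t^{2M})$. Define
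\[
i_k=I(\sigma;U_k\mid U_{<k}),\qquad T=\sum_{k=0}^J\frac{i_k}{u_k},\qquad e_m=\E\|\phi_m-\Phi\|^2 .
\]

\emph{Step 1: the information bound.} We claim that
\begin{equation}\label{ec:T}
T\leq\frac K\lambda+\lambda\sum_{m=1}^Me_m .
\end{equation}
Given $\sigma$, the vector $U_k$ is independent of $(t^{2M},U_{<k})$. The chain rule therefore gives
\begin{equation}\label{ec:split}
i_k=I(t^{2^k};U_k\mid U_{<k})+I(\sigma;U_k\mid U_{<k},t^{2^k}).
\end{equation}
For each $m\leq2^k$, the vector $\phi_m$ is a function of $t^{2^k}$. Hence the second term is at most
\[
\E\,\KL{N(u_k\Phi,\mathrm{Id})}{N(u_k\phi_m,\mathrm{Id})}=u_k^2e_m/2 .
\]
Average this bound over the integers $m\in(2^{k-1},2^k]$, of which there are at least $2^{k-1}$. The second terms of \eqref{ec:split} then contribute at most $\lambda\sum_{m\leq M}e_m$ to $T$.

For the first terms, define for $-1\leq k\leq J$
\[
G_k(m)=\frac1m\,\E\,\KL{\mathrm{Law}(t^m\mid U_{\leq k})}{\mu_0^{\otimes m}},
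\]
with no conditioning when $k=-1$. Convexity of the divergence gives $0\leq G_k(m)\leq K$, and the chain rule gives
\[
I(t^m;U_k\mid U_{<k})=m\,[G_k(m)-G_{k-1}(m)].
\]
Given $U_{\leq k}$, the two halves of $t^{2m}$ have the same law. Divergence from a product measure is at least the sum of the marginal divergences, so $G_k(2m)\geq G_k(m)$. Thus the first terms contribute
\[
\frac1\lambda\sum_{k=0}^J\big[G_k(2^k)-G_{k-1}(2^k)\big]
\leq\frac1\lambda\Big(G_0(1)+\sum_{k=1}^J\big[G_k(2^k)-G_{k-1}(2^{k-1})\big]\Big)
=\frac{G_J(M)}{\lambda}\leq\frac K\lambda .
\]
This proves \eqref{ec:T}.

\emph{Step 2: the estimation errors.} Let $\Phi_k=\E[\Phi\mid U_{\leq k}]$ and $r_k=\E\|\Phi-\Phi_k\|^2$. Applying Lemma~\ref{lem:std}(b) conditionally on $U_{<k}$ gives $i_k\geq u_k^2r_k/2$. Hence
\begin{equation}\label{ec:r}
\sum_{k=0}^Ju_kr_k\leq2T .
\end{equation}

\emph{Step 3: the chain.} Let $\Lambda$ be a bounded $\R^n$-valued function of a random element $Z$. Apply Lemma~\ref{lem:std}(a) conditionally on $Z$. Using $\cosh x\leq e^{x^2/2}$ and $\E\,\KL{\mathrm{Law}(\sigma\mid Z)}{Q_0}=I(\sigma;Z)+D$, we get, for $u>0$,
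\begin{equation}\label{ec:link}
\E\langle\sigma,\Lambda\rangle\leq\frac u2\,\E\|\Lambda\|^2+\frac{I(\sigma;Z)+D}{u}.
\end{equation}
Write $\psi=\sum_{k=0}^{J+1}\Lambda_k$, where $\Lambda_0=\Phi_0$, $\Lambda_k=\Phi_k-\Phi_{k-1}$ for $1\leq k\leq J$, and $\Lambda_{J+1}=\psi-\Phi_J$. Since $\E[\psi\mid\sigma,U_{\leq J}]=\Phi$, we have $\E\langle\sigma,\psi\rangle=\E\langle\sigma,\Phi\rangle$. Orthogonality of conditional expectations gives
\[
\E\|\Lambda_0\|^2\leq\E\|\Phi\|^2,\qquad\E\|\Lambda_k\|^2\leq r_{k-1},\qquad\E\|\Lambda_{J+1}\|^2=r_J+\E\|\psi-\Phi\|^2 .
\]
Apply \eqref{ec:link} to $\Lambda_k$ with $u=u_k$. For $k\leq J$, take $Z=U_{\leq k}$, so that $I(\sigma;Z)=\sum_{j\leq k}i_j$. For $k=J+1$, take $Z=(U_{\leq J},t^{2M})$. Conditional independence given $\sigma$ yields $I(\sigma;Z)\leq\sum_{j\leq J}i_j+2MK$. Now sum over $k$, using $u_{J+1}=2M\lambda$ and $\sum_{k\geq j}1/u_k\leq2/u_j$:
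\[
\E\langle\sigma,\Phi\rangle\leq\frac\lambda2\E\|\Phi\|^2+\lambda M\,\E\|\psi-\Phi\|^2+\sum_{k=0}^Ju_kr_k+2T+\frac{K+2D}{\lambda}.
\]
Substituting \eqref{ec:r} and then \eqref{ec:T} proves \eqref{ec:goal}.
\end{proof}

Fix a measurable reference function $\ell^\circ:\mathcal X\times\mathcal Y\to[0,1]$, and put
\[
q_\rho=\E_\nu(\ell_\nu-\ell^\circ)^2=(a_\rho-\ell^\circ)^2+v_\rho .
\]
Since $v_\rho\leq1/4$, the Cauchy--Schwarz inequality gives, for $\alpha\geq0$,
\begin{equation}\label{ec:cs}
(a_\rho+\alpha v_\rho-\ell^\circ)^2\leq(1+\alpha^2/4)\,q_\rho .
\end{equation}
The functions $a_\rho,v_\rho,q_\rho$ are Lipschitz in $\rho$ for total variation, uniformly in $s$. The set of pairs $(\mathrm d\rho/\mathrm d\rho_0,H(\rho))$ with $H(\rho)<\infty$ is separable in $L^1(\rho_0)\times\R$. The suprema below may therefore be taken over a countable set and are measurable. For the same reason, a measurable $\hat\rho$ exists.

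\begin{lemma}[PAC-Bayes Bound for Scenario Policies]\label{lem:pb}
Suppose Assumption~\ref{A1} holds, and fix $\alpha\in[0,1/2]$ and $\lambda>0$. With probability at least $1-\eta$, every $\rho$ with $H(\rho)<\infty$ satisfies
\[
(\P-\P_n)(a_\rho+\alpha v_\rho-\ell^\circ)\leq\lambda(\P+\P_n)(9q_\rho+24Mv_\rho)+\frac{5bH(\rho)+2\log(1/\eta)}{\lambda n}.
\]
\end{lemma}

\begin{proof}
Take $\mathcal T=\Theta^b$, $\mu_0=\rho_0^{\otimes b}$, and $\mu=\rho^{\otimes b}$, so that $\KL{\mu}{\mu_0}=bH(\rho)$. Fix an observation $s$. Let $L_m$ be the cost at $s$ of the BCP built from the batches $t_1,\dots,t_m$. Define $L_m'$ in the same way from $t_{M+1},\dots,t_{M+m}$. Put
\[
\phi_m(s)=L_m-\ell^\circ(s),\qquad
\psi(s)=\frac1{M^2}\sum_{m,m'=1}^M\Big[L_m+\frac\alpha2(L_m-L'_{m'})^2\Big]-\ell^\circ(s).
\]
We suppress $s$ for now. Then $\E_\mu\psi=F_\rho$, where $F_\rho=a_\rho+\alpha v_\rho-\ell^\circ$. By \eqref{ec:cs}, $F_\rho^2\leq\frac{17}{16}q_\rho$. Also,
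\[
\sum_{m=1}^M\E_\mu(\phi_m-F_\rho)^2=M(v_\rho+\alpha^2v_\rho^2)\leq\tfrac{17}{16}Mv_\rho .
\]
Let $L,L'$ be independent copies of $\ell_\nu(s)$. Since $\E(L-L')^4\leq\E(L-L')^2=2v_\rho$, Jensen's and Minkowski's inequalities give
\[
\Var_\mu\psi\leq\Var\Big(L+\frac\alpha2(L-L')^2\Big)\leq\big(1+\alpha/\sqrt2\big)^2v_\rho\leq\tfrac{31}{16}v_\rho .
\]

Take an independent sample $S_1',\dots,S_n'$ with empirical measure $\P_n'$. Conditionally on both samples, apply Lemma~\ref{lem:chain} to the vectors with coordinates $\phi_m(S_i')-\phi_m(S_i)$ and $\psi(S_i')-\psi(S_i)$. The three bounds above and $(x-y)^2\leq2x^2+2y^2$ yield
\[
4W(\mu)\leq n(\P_n+\P_n')g_\rho,\qquad g_\rho=9q_\rho+24Mv_\rho .
\]
The right side is unchanged when $S_i$ and $S_i'$ are exchanged, and so is the joint law of the samples. The random signs can therefore be removed after averaging over the samples:
\[
\E\exp\left(\frac{\lambda n}2\sup_\rho\Big\{(\P_n'-\P_n)F_\rho-\lambda(\P_n'+\P_n)g_\rho-\frac{5bH(\rho)}{\lambda n}\Big\}\right)\leq1 .
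\]
By Jensen's inequality, the same bound holds with $\P$ in place of $\P_n'$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Omitted Proofs in Section~\ref{sec:41}}\label{ec:41}

\subsubsection{Proof of Theorem~\ref{thm:1}}
\begin{proof}
Put $L=\log(1/\eta)$ and $\alpha=24\lambda M\leq1/2$. We use three events, each of probability at least $1-\eta$.

The first is the event of Lemma~\ref{lem:pb}. With this $\alpha$, the population variance cancels from the two sides. Every $\rho'$ with $H(\rho')<\infty$ then satisfies
\[
\P(a_{\rho'}-\ell^\circ)\leq\P_n(a_{\rho'}+2\alpha v_{\rho'}-\ell^\circ)+9\lambda(\P+\P_n)q_{\rho'}+\frac{5bH(\rho')+2L}{\lambda n}.
\]

For the second event, note that $e^x\leq1+2x$ on $[0,1]$. Hence $\E\exp(n\P_ng-2n\P g)\leq1$ for each fixed $g=(\ell_\nu-\ell^\circ)^2$. Integrate over $\nu\sim Q_{b,M}(\rho_0)$, and apply Markov's inequality and Lemma~\ref{lem:std}(a). Since $\KL{Q_{b,M}(\rho')}{Q_{b,M}(\rho_0)}\leq bMH(\rho')$, we obtain, for all $\rho'$,
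\[
\P_nq_{\rho'}\leq2\P q_{\rho'}+\frac{bMH(\rho')+L}{n}.
\]
As $9\lambda^2M\leq1$, the first two events imply
\begin{equation}\label{ec:a}
\cR_{b,M}(\hat\rho)-\P\ell^\circ\leq\mathcal J(\hat\rho)-\P_n\ell^\circ+27\lambda\P q_{\hat\rho}+\frac{3L}{\lambda n}.
\end{equation}

For the third event, let $f=a_\rho+2\alpha v_\rho-\ell^\circ$ for the fixed comparator $\rho$. Because $v_\rho\leq a_\rho(1-a_\rho)$, we have $|f|\leq1$. By \eqref{ec:cs}, $f^2\leq\frac54q_\rho$. The bound $e^x\leq1+x+\frac45x^2$ for $|x|\leq1$ gives $\P e^{\lambda f}\leq\exp(\lambda\P f+\lambda^2\P q_\rho)$. Thus, with probability at least $1-\eta$,
\[
\P_nf\leq\P f+\lambda\P q_\rho+\frac L{\lambda n}.
\]
Combine this with \eqref{ec:a} and $\mathcal J(\hat\rho)\leq\mathcal J(\rho)+1/n$. With probability at least $1-3\eta$,
\begin{equation}\label{ec:master}
\cR_{b,M}(\hat\rho)\leq\cR_{b,M}(\rho)+48\lambda M\P v_\rho+\lambda\P q_\rho+27\lambda\P q_{\hat\rho}+\frac{6bH(\rho)+4\log(e/\eta)}{\lambda n}.
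\end{equation}

For part (i), take $\ell^\circ=1/2$, so that $q_\rho$ and $q_{\hat\rho}$ are at most $1/4$.

For part (ii), take $\rho=\rho^\star$ and $\ell^\circ=\ell_{\rho^\star}$. Put $x=\cR_{b,M}(\hat\rho)-\cR^\star\in[0,1]$. Assumption~\ref{A2} and Jensen's inequality give $\P q_{\hat\rho}\leq Bx^\kappa$. By \eqref{eq:omega} and \eqref{ec:master},
\[
x\leq3\omega_{b,M}(\rho^\star)+\frac9{16}\frac{Bx^\kappa}{M}+\frac{48M\big(6bH(\rho^\star)+4\log(e/\eta)\big)}{n}.
\]
If $x\leq\xi_M$, the claim holds. Otherwise $Bx^\kappa\leq Mx$, and the middle term can be moved to the left side.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:1}}
\begin{proof}
Here $\lesssim$ hides constants depending on $\beta,\kappa,B,C_\Delta$. Differences of predicted costs lie in $[-1,1]$. By Hoeffding's inequality and a union bound, the decision from $m$ scenarios differs from $\pi_{\rho^\star}(x)$ with probability at most
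\[
\min\{1,|\mathcal V|e^{-m\Delta(x)^2/2}\}=\Pr\big\{\Delta(x)^2\leq2(\log|\mathcal V|+E)/m\big\},
\]
where $E$ is a standard exponential variable. Integrating first over $x$ and then over $E$ gives $d_m(\rho^\star)\lesssim(\log(e|\mathcal V|)/m)^{\beta/2}$.

Take $b=j\lceil\log(e|\mathcal V|)\rceil$ for an integer $j\geq1$. Integrating Theorem~\ref{thm:1}(ii) over $\eta$ gives
\begin{equation}\label{ec:rate}
\E\,\cR_{b,M}(\hat\rho)-\cR^\star\lesssim\frac{j^{-\beta/2}}{M}\sum_{m=1}^Mm^{-\beta/2}+\xi_M+Mj\delta .
\end{equation}
We may always replace $\xi_M$ by $1/M$, by using $(\kappa,B)=(0,1)$. If $\beta<2$, take $j=1$ and $M\asymp\delta^{-2/(\beta+2)}$. If $\beta=2$ and $\kappa<1$, take $j=1$ and $M\asymp\sqrt{\log(e/\delta)/\delta}$. Both choices give the stated rate.

In the remaining cases, put $\varepsilon=r_{\beta,\kappa}(\delta)$, so that $\delta=\varepsilon^{2-\kappa+2\kappa/\beta}$. Take $j=\lceil\varepsilon^{-2\kappa/\beta}\rceil$ and $M\in[B\varepsilon^{\kappa-1},2B\varepsilon^{\kappa-1})$. Then $\xi_M\leq\varepsilon$ and $Mj\delta\lesssim\varepsilon$. The sum in \eqref{ec:rate} is bounded, either because $\beta>2$ or because $M<2B$. The first term is therefore $\lesssim\varepsilon^\kappa/M\leq\varepsilon$.
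\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:2}}
\begin{proof}
Take $b=1$. For $\rho\in\mathcal C$, Condition~\ref{cond:2} gives the pointwise bounds $|a_\rho-\ell_\rho|\leq2A/\sqrt M$ and $Mv_\rho\leq A^2\log(eM)$. Apply Lemma~\ref{lem:pb} with $\alpha=0$ and $\ell^\circ=1/2$. That lemma places no restriction on $\lambda M$. With probability at least $1-\eta$, all $\rho\in\mathcal C$ satisfy
\[
\cR(\rho)\leq\P_n\ell_\rho+\frac{4A}{\sqrt M}+\lambda\big(5+48A^2\log(eM)\big)+\frac{5H(\rho)+2\log(1/\eta)}{\lambda n}.
\]
Hoeffding's inequality gives $\P_n\ell_{\rho^\star}\leq\cR^\star+\lambda/8+\log(1/\eta)/(\lambda n)$ with probability at least $1-\eta$. On both events, the definition of $\tilde\rho$ yields
\[
\cR(\tilde\rho)-\cR^\star\leq\frac1n+\frac{4A}{\sqrt M}+\lambda\big(6+48A^2\log(eM)\big)+\frac{5K+3\log(1/\eta)}{\lambda n}.
\]
Choose $M\in[n/K,2n/K)$ and $\lambda=(1+A)^{-1}\sqrt{K/(n\log(eM))}$, and integrate over $\eta$.
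\end{proof}

\subsection{Omitted Proofs in Section~\ref{sec:42}}\label{ec:42}

\subsubsection{Proof of Theorem~\ref{thm:2}}
\begin{proof}
Let $M$ attain $\varepsilon_n(\rho,\eta)$. This choice does not depend on the data. By Theorem~\ref{thm:1}(i) and \eqref{eq:omega}, with probability at least $1-3\eta$,
\begin{equation}\label{ec:first}
\cR_{1,M}(\hat\rho_M)\leq\cR(\rho)+C'\varepsilon_n(\rho,\eta)
\end{equation}
for a universal $C'$. Condition on the first sample. Put $t=\lambda'n$, $Q=Q_{1,M}(\hat\rho_M)$, and
\[
Z_1=\int e^{t(\P-\P_n')\ell_\nu}\,\Pi_0(\mathrm d\nu),\qquad
Z_2=\exp\Big(t\int(\P_n'-\P)\ell_\nu\,Q(\mathrm d\nu)\Big).
\]
By Hoeffding's lemma, each has expectation at most $e^{t\lambda'/8}$. Hence $Z_1Z_2\leq\eta^{-2}e^{t\lambda'/4}$ with probability at least $1-2\eta$.

Since $\Pi_0\geq w_MQ$, Jensen's inequality bounds the normalizing constant in \eqref{eq:second} below by $w_M\exp(-t\int\P_n'\ell_\nu\,Q(\mathrm d\nu))$. Consequently,
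\begin{equation}\label{ec:mgf}
\int e^{t\cR(\nu)}\,\Pi_n(\mathrm d\nu)\leq\frac{Z_1Z_2}{w_M}\exp\big(t\cR_{1,M}(\hat\rho_M)\big).
\end{equation}
The unnormalized weights sum to at most $4$. With $y=\max\{M/\sqrt n,\sqrt n/M\}\geq1$ and $t\geq\sqrt n$, this gives
\[
\frac{\log(1/w_M)}t\leq\frac{\log(4y)}{\sqrt n}\leq\frac{2y}{\sqrt n}\leq2\Big(\frac Mn+\frac1M\Big)\leq2\varepsilon_n(\rho,\eta).
\]
Insert this bound and \eqref{ec:first} into \eqref{ec:mgf}, and apply Markov's inequality under $\Pi_n$.
\end{proof}

\subsection{Omitted Proofs in Section~\ref{sec:43}}\label{ec:43}

\subsubsection{A Family of Hard Problems}
We use Assouad's method \citep{Tsy}. Let $\Theta=\{-1,1\}^N$ with the uniform prior, $\mathcal X=\{0,1,\dots,N\}$, and $\mathcal Y=\mathcal Z=\{-1,1\}$. Put $c(z;y)=(1-zy)/2$, $f_\theta(0)=1$, and $f_\theta(x)=\theta_x$ for $x\geq1$.

For $x\geq1$, choose margins $\gamma_x\in(0,1]$ and masses $p_x\geq1/n$ with total $\bar p\leq1$. Context $0$ has the remaining mass and outcome $Y=1$. For $\sigma\in\{-1,1\}^N$, let $\P_\sigma$ have
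\[
\E[Y\mid X=x]=\sigma_xh_x,\qquad h_x=\frac1{2\sqrt{np_x}}\leq\frac12 .
\]
Let $\rho_\sigma$ be the product measure on $\Theta$ with means $\gamma_x\sigma_x$.

\begin{lemma}\label{lem:hard}
\textup{(a)} The measure $\rho_\sigma$ is an oracle measure for $\P_\sigma$, and $H(\rho_\sigma)\leq\sum_x\gamma_x^2$. Its gaps are $\Delta(0)=1$ and $\Delta(x)=\gamma_x$. With $m$ scenarios, the decision at $x\geq1$ differs from $\sigma_x$ with probability at most $e^{-m\gamma_x^2/2}$, and with probability zero if $\gamma_x=1$.

\textup{(b)} Assumption~\ref{A2} holds if $\bar p^{\,1-\kappa}\leq B(\min_xh_x)^\kappa$.

\textup{(c)} For every randomized learner, the expected excess risk averaged over uniform $\sigma$ is at least $\frac1{10}\sum_{x\geq1}\sqrt{p_x/n}$.
\end{lemma}

\begin{proof}
(a) The policy $\pi_{\rho_\sigma}$ chooses $\sigma_x$ at $x\geq1$ and $1$ at $x=0$, which is optimal among all policies. The divergence of coordinate $x$ is at most its $\chi^2$-divergence, which is $\gamma_x^2$. The gaps follow from the definition, and the probability bound is Hoeffding's inequality.

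(b) All BCPs agree at $x=0$. If $\pi_\nu$ differs from $\sigma$ on a set of mass $y\leq\bar p$, then $\P_\sigma(\ell_\nu-\ell_{\rho_\sigma})^2=y$ and the excess risk is at least $y\min_xh_x$. Now use $y\leq\bar p^{\,1-\kappa}y^\kappa$.

(c) A wrong decision at $x$ adds $p_xh_x=\frac12\sqrt{p_x/n}$ to the risk. The laws of the sample under two sign vectors that differ only at $x$ have divergence
\[
np_xh_x\log\frac{1+h_x}{1-h_x}\leq\frac83np_xh_x^2=\frac23 .
\]
By Pinsker's inequality, their total variation distance is below $3/5$. The decision at $x$ is therefore wrong with average probability at least $1/5$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:3}}
\begin{proof}
(i) Admissibility gives $\omega(M)\geq1/M$. Hence $\varepsilon_n^\star\geq2/\sqrt n$ and $\varepsilon_n(\rho^\star,\eta)\leq2\log(e/\eta)\,\varepsilon_n^\star$. Apply Theorem~\ref{thm:2} with $u=3\log(1/\eta)/\sqrt n$. With probability at least $1-6\eta$ over the data and the draw,
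\[
\cR(\hat\nu)-\cR^\star\leq C\log(e/\eta)\,\varepsilon_n^\star .
\]
Integrate over $\eta$.

(ii) Let $M$ be the smallest power of two with $\omega(M)\leq MK/n$. Then $\varepsilon_n^\star\leq2MK/n$. Moreover, $\omega(M)\geq MK/(4n)$. For $M=1$ this follows from $K\leq n$. For $M>1$ it follows from $\omega(M)\geq\omega(M/2)/2$ and the minimality of $M$.

If $MK<4$, use Lemma~\ref{lem:hard} with $N=1$, $p_1=1/n$, and $\gamma_1=1$. The instability is zero, $H(\rho_\sigma)\leq K$, and the excess risk is at least $1/(10n)\geq MK/(40n)$.

Otherwise take $N=\lfloor MK/4\rfloor\geq MK/8$, $p_x=1/n$, and $\gamma_x^2=\min\{1,2/M\}$. Then $\bar p\leq\omega(M)\leq1$ and $H(\rho_\sigma)\leq K$. Since $\sum_{m\geq1}e^{-m/M}\leq M$, Lemma~\ref{lem:hard}(a) and admissibility give, for every power of two $M'$,
\[
\omega_{1,M'}(\rho_\sigma)\leq\omega(M)\min\{1,M/M'\}\leq\omega(M').
\]
Thus every $\P_\sigma$ belongs to $\mathfrak P(\omega,K)$. By Lemma~\ref{lem:hard}(c), the excess risk is at least $N/(10n)\geq MK/(80n)$. In both cases it is at least $\varepsilon_n^\star/160$.
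\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:1}}
\begin{proof}
Put $\delta=K/n$.

\emph{Part (i), one margin.} For $\gamma\in[\delta^{1/(\beta+2)},1]$, take $N=\lfloor K/\gamma^2\rfloor\geq K/(2\gamma^2)$ contexts, each with margin $\gamma$ and mass $\gamma^\beta/N\geq1/n$. Then $H(\rho_\sigma)\leq K$, and Condition~\ref{cond:1} holds with $C_\Delta=1$. Also $h_x\geq\frac13\sqrt{\delta\gamma^{-\beta-2}}$. By Lemma~\ref{lem:hard}(c), the excess risk is at least $\frac1{15}\sqrt{\delta\gamma^{\beta-2}}$.

If $\beta\leq2$, take $\gamma=\delta^{1/(\beta+2)}$. Then $h_x\geq1/3$, so Assumption~\ref{A2} holds with $B=3$ for every $\kappa$. The lower bound is $\delta^{\beta/(\beta+2)}/15$.

If $\beta>2$, put $\chi=2\beta-\kappa(\beta-2)$ and $\gamma=\delta^{\kappa/\chi}$. This value is allowed because $\kappa(\beta+2)\leq\chi$. The identity $\gamma^\chi=\delta^\kappa$ is equivalent to $\gamma^{\beta(1-\kappa)}=(\delta\gamma^{-\beta-2})^{\kappa/2}$, so Lemma~\ref{lem:hard}(b) applies with $B=3$. The lower bound is $\delta^{\beta/\chi}/15$.

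\emph{Part (i), many margins.} It remains to obtain the logarithm when $\beta=2$ and $\kappa<1$. Put $l=\lfloor\log_{16}(1/\delta)\rfloor$ and $g=\lfloor(1-\kappa)l/2\rfloor$. If $g<2$, then $\log(e/\delta)$ is bounded in terms of $\kappa$, and the preceding bound suffices.

Otherwise, for each integer $k\in(l-g,l]$, take
\begin{equation}\label{ec:Nk}
N_k=\lfloor K4^k/g\rfloor\geq K4^k/(2g)
\end{equation}
contexts with margin $2^{-k}$, sharing the mass $4^{-k}/2$ equally. The inequality holds because $k\geq g$. Each context has mass at least $g/(2K16^k)\geq1/n$. We have $H(\rho_\sigma)\leq\sum_kN_k4^{-k}\leq K$, and summing a geometric series verifies Condition~\ref{cond:1} with $C_\Delta=1$.

The total mass satisfies $\bar p\leq4^{-(l-g)}$. At level $k$,
\[
h_x^2\geq\frac{\delta16^k}{4g}\geq\frac{16^{-g}}{4g}\geq16^{-2g}.
\]
Since $(1-\kappa)(l-g)\geq(1+\kappa)g\geq2\kappa g$, Lemma~\ref{lem:hard}(b) applies. By Lemma~\ref{lem:hard}(c), the excess risk is at least
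\[
\frac1{10}\sum_k\sqrt{\frac{N_k4^{-k}}{2n}}\geq\frac{\sqrt{g\delta}}{20}.
\]
Finally, $g$ is at least $\log(e/\delta)$ times a positive constant depending only on $\kappa$.

\emph{Part (ii).} Define $l$ and $g$ as above with $\kappa=0$. If $g<2$, use the one-margin construction with $\gamma=1$ and $\mathcal C=\{\rho_\sigma\}$. It has zero instability and excess risk at least $\sqrt\delta/15$.

Otherwise take the product of independent copies of the hard problem, indexed by $k\in(l-g,l]$. Copy $k$ has $N_k$ contexts as in \eqref{ec:Nk}, each with mass $1/N_k\geq1/n$ and margin $2^{-k}$. The total cost is $\sum_k2^{-k}c(z_k;y_k)\in[0,1]$. Ties are broken coordinatewise, so BCPs act separately on the copies.

Let $\mathcal C$ be the set of product oracle measures. Each has divergence at most $K$. For $\rho\in\mathcal C$, Minkowski's inequality and Lemma~\ref{lem:hard}(a) give
\[
\Big(\E\big(\ell_{\rho^{(m)}}(s)-\ell_\rho(s)\big)^2\Big)^{1/2}\leq\sum_k2^{-k}e^{-m4^{-k}/4}\leq\sum_k\min\Big\{2^{-k},\frac{4\cdot2^k}{m}\Big\}\leq\frac{10}{\sqrt m}.
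\]
Thus Condition~\ref{cond:2} holds. Under uniform signs, the data and test contexts of the other copies are independent of copy $k$, so they act as randomization for the learner. Lemma~\ref{lem:hard}(c) therefore applies to each copy. The total excess risk is at least
\[
\frac1{10}\sum_k2^{-k}\sqrt{N_k/n}\geq\frac{\sqrt{g\delta}}{15}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem[Alquier(2024)]{Alq} P.~Alquier. User-friendly introduction to PAC-Bayes bounds. \emph{Foundations and Trends in Machine Learning}, 17(2), 2024.
\bibitem[Asadi et~al.(2018)]{AAV} A.~R. Asadi, E.~Abbe, and S.~Verd\'u. Chaining mutual information and tightening generalization bounds. \emph{NeurIPS}, 2018.
\bibitem[Audibert and Bousquet(2007)]{AB} J.-Y. Audibert and O.~Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{Journal of Machine Learning Research}, 8, 2007.
\bibitem[Bertsimas and Kallus(2020)]{BK} D.~Bertsimas and N.~Kallus. From predictive to prescriptive analytics. \emph{Management Science}, 66(3), 2020.
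\bibitem[Elmachtoub and Grigas(2022)]{EG} A.~N. Elmachtoub and P.~Grigas. Smart ``predict, then optimize''. \emph{Management Science}, 68(1), 2022.
\bibitem[Gallager(1974)]{Gal} R.~G. Gallager. Capacity and coding for degraded broadcast channels. \emph{Problems of Information Transmission}, 10(3), 1974.
\bibitem[Guo et~al.(2005)]{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Transactions on Information Theory}, 51(4), 2005.
\bibitem[Hu et~al.(2022)]{HKM} Y.~Hu, N.~Kallus, and X.~Mao. Fast rates for contextual linear optimization. \emph{Management Science}, 68(6), 2022.
\bibitem[Javeed et~al.(2026)]{JKPW} A.~Javeed, D.~P. Kouri, T.~Portone, and R.~White. Duality and error for predictively oriented inference. arXiv:2608.10592, 2026.
\bibitem[Koltchinskii and Panchenko(2002)]{KP} V.~Koltchinskii and D.~Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. \emph{Annals of Statistics}, 30(1), 2002.
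\bibitem[Langford et~al.(2001)]{LSM} J.~Langford, M.~Seeger, and N.~Megiddo. An improved predictive accuracy bound for averaging classifiers. \emph{ICML}, 2001.
\bibitem[Larsen and Schalburg(2025)]{LS} K.~G. Larsen and N.~Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407, 2025.
\bibitem[Lecu\'e and Rigollet(2014)]{LR} G.~Lecu\'e and P.~Rigollet. Optimal learning with $Q$-aggregation. \emph{Annals of Statistics}, 42(1), 2014.
\bibitem[Liang et~al.(2015)]{LRS} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem[Masegosa(2020)]{Mas} A.~R. Masegosa. Learning under model misspecification: Applications to variational and ensemble methods. \emph{NeurIPS}, 2020.
\bibitem[McLatchie et~al.(2025)]{PrO} Y.~McLatchie, B.-E. Ch\'erief-Abdellatif, D.~T. Frazier, and J.~Knoblauch. Predictively oriented posteriors. arXiv:2510.01915, 2025.
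\bibitem[Morningstar et~al.(2022)]{MAD} W.~R. Morningstar, A.~A. Alemi, and J.~V. Dillon. PAC$^m$-Bayes: Narrowing the empirical risk gap in the misspecified Bayesian regime. \emph{AISTATS}, 2022.
\bibitem[Schapire et~al.(1998)]{SFBL} R.~E. Schapire, Y.~Freund, P.~Bartlett, and W.~S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. \emph{Annals of Statistics}, 26(5), 1998.
\bibitem[Shalev-Shwartz et~al.(2010)]{SSSS} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{Journal of Machine Learning Research}, 11, 2010.
\bibitem[Tsybakov(2009)]{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Wei and Ma(2020)]{WM} C.~Wei and T.~Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. \emph{ICLR}, 2020.
\bibitem[Xie et~al.(2026)]{XAF} Z.~Xie, A.~Abdin, and Y.~Fang. From frequentist to Bayesian contextual optimization. arXiv:2609.27534, 2026.
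\bibitem[Zadik(2026)]{Zad} I.~Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.
\bibitem[Zhang and Amini(2026)]{ZA} Z.~Zhang and A.~A. Amini. Two sample sizes in test-time LLM ensembling: Buffered ERM and minimax theory. arXiv:2610.21363, 2026.
\bibitem[Zhou et~al.(2022)]{ZTL} R.~Zhou, C.~Tian, and T.~Liu. Stochastic chaining and strengthened information-theoretic generalization bounds. arXiv:2201.12192, 2022.
\end{thebibliography}
\end{document}
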